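# A short proof, without weak compactness, of strong convergence for viscosity forward–backward schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung (2013) proved that an implicit and an explicit viscosity scheme in a Hilbert space converge strongly to a point that is both a fixed point of a strict pseudocontraction and a zero of $A+B$. Here $A$ is $\alpha$-inverse-strongly monotone, $B$ is maximal monotone, and such a point is assumed to exist. We derive both theorems from one inequality that does not involve the iterates. The proof is self-contained apart from the contraction principle and the existence of resolvents. It uses no weak convergence, subsequences or asymptotic regularity. We keep Jung's assumptions on the weights and his requirement that the step sizes lie in a compact subinterval of $(0,2\alpha)$, but we do not need consecutive step sizes to approach each other.

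**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** monotone inclusion; strict pseudocontraction; viscosity approximation; forward–backward mapping; strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. Given an inverse-strongly monotone mapping $A:C\to H$, a maximal monotone operator $B$ with domain in $C$, and a strict pseudocontraction $T:C\to C$, one seeks a point of
$$\Omega=F(T)\cap(A+B)^{-1}0 ,$$
which is assumed nonempty.

Jung [1] approached this problem by the viscosity method of Moudafi [2], in which a contraction $f$ selects the limit. His Theorems 3.1 and 3.2 give the strong convergence of schemes (3.1) and (3.2) below. His proofs show that several residuals vanish, using Suzuki's lemma [3] in the explicit case. They then identify weak cluster points through Opial's property and the maximality of $B$.

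The shortest earlier route to the explicit theorem that we know goes through the general results of Aoyama, Kimura and Kohsaka [4] and Aoyama and Kohsaka [5] on strongly quasinonexpansive sequences. That route replaces Suzuki's lemma by a selection of indices in the manner of Maingé [6]; see also [7], and [8] for a recent finite-dimensional variant. It still needs weak compactness and a demiclosedness property of the varying mappings, and the implicit theorem needs its own argument. May [9] treats related implicit and explicit schemes for variational inequalities, also by weak compactness.

We replace all these steps by one estimate. Let $W_\lambda$ be the forward–backward step of size $\lambda$, followed by a nonexpansive relaxation of $T$. Let $l$ be the contraction constant of $f$, and let $\tilde x$ be the intended limit. We show that
$$(1-l)\|x-\tilde x\|^2\le\langle x-f(x)+K(x-W_\lambda x),\,x-\tilde x\rangle+o(1)\qquad(K\to\infty),$$
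uniformly for $x$ in a bounded subset of $C$ and $\lambda$ in a compact subinterval of $(0,2\alpha)$. Each scheme then amounts to a choice of $K$. For the implicit scheme the inner product vanishes. For the explicit scheme it is the term that appears on expanding $\|x_{n+1}-\tilde x\|^2$.

The ingredients have earlier sources.

- Lemma 2.1 is a quantitative form of standard facts on averaged mappings and their compositions (cf. [10]).
- Lemma 2.2 is Browder's theorem [11], with Halpern's elementary proof [12].
- Comparing iterates with Browder's curve is a known technique [13, 14], and freezing the anchor at $f(\tilde x)$ follows Suzuki [15].
- Kohlenbach [16] removed weak compactness from the proofs of the theorems of Browder and Wittmann.
- Keeping the squared residual, divided by the anchor weight, inside the recursion is also a known device. In the uses we recall, a subsequence argument follows it.

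Our contribution is the uniform estimate above, together with the direct deduction of both theorems from it. The proof also dispenses with Jung's condition $\lambda_{n+1}-\lambda_n\to0$. We claim no priority for this, since it can also be obtained from [5].

## 2 Preliminaries and lemmas

We fix terminology. The following inequalities are required for all $x,y\in C$.

- $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.
- $f:C\to C$ is an *$l$-contraction*, where $0\le l<1$, if $\|f(x)-f(y)\|\le l\|x-y\|$.
- $T:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$.

For such a $T$ and $\nu\in[k,1)$, the mapping $S=\nu I+(1-\nu)T$ has $F(S)=F(T)$. It is nonexpansive, because
$$\|Sx-Sy\|^2=\nu\|x-y\|^2+(1-\nu)\|Tx-Ty\|^2-\nu(1-\nu)\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2 .$$

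We use two results without proof. One is Banach's contraction principle. The other is Minty's theorem [17], which is needed to define the schemes: if $B$ is maximal monotone and $\lambda>0$, then $J_\lambda=(I+\lambda B)^{-1}$ is a single-valued mapping of all of $H$ into $\operatorname{dom}B$.

**Lemma 2.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $B$ be maximal monotone with $\operatorname{dom}B\subset C$, and let $S:C\to C$ be nonexpansive. Suppose that $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$. Let $0<a\le\lambda\le b<2\alpha$, and put*
$$\kappa=1-\frac b{2\alpha},\qquad W_\lambda=SJ_\lambda(I-\lambda A).$$
*Then $W_\lambda:C\to C$ is nonexpansive and $F(W_\lambda)=\Omega$. For $x\in C$ and $p\in\Omega$,*
$$\|x-W_\lambda x\|^2\le2\langle x-W_\lambda x,x-p\rangle,\tag{2.1}$$
$$\kappa\|x-W_ax\|^2\le4\langle x-W_\lambda x,x-p\rangle.\tag{2.2}$$

*Proof.* Write $G_\lambda=J_\lambda(I-\lambda A)$. Then $y=G_\lambda x$ means $(x-y)/\lambda-Ax\in By$. In particular, $F(G_\lambda)=(A+B)^{-1}0$, so $\Omega\subset F(W_\lambda)$.

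For $x,x'\in C$, put $h=x-x'$, $e=Ax-Ax'$ and $r=h-(G_\lambda x-G_\lambda x')$. Monotonicity of $B$ gives $\langle r-\lambda e,h-r\rangle\ge0$, whence
$$\langle r,h-r\rangle\ge\lambda\big(\alpha\|e\|^2-\|e\|\|r\|\big)\ge-\frac{\lambda}{4\alpha}\|r\|^2 .$$
Therefore $\|h\|^2\ge\|h-r\|^2+\kappa\|r\|^2$, so $G_\lambda$ and $W_\lambda$ are nonexpansive. Taking $x'=p$ gives $\|W_\lambda x-p\|^2\le\|x-p\|^2-\kappa\|x-G_\lambda x\|^2$, that is,
$$\|x-W_\lambda x\|^2+\kappa\|x-G_\lambda x\|^2\le2\langle x-W_\lambda x,x-p\rangle.\tag{2.3}$$
This contains (2.1). It also shows that $x=W_\lambda x$ forces $x=G_\lambda x$, and then $x=Sx$. So $F(W_\lambda)=\Omega$.

Finally, let $w=G_\lambda x-G_ax$. Monotonicity of $B$ at $G_\lambda x$ and $G_ax$ gives $\|w\|^2\le(a/\lambda-1)\langle x-G_\lambda x,w\rangle$, so $\|w\|\le\|x-G_\lambda x\|$. Hence
$$\|x-W_ax\|\le\|x-W_\lambda x\|+\|x-G_\lambda x\|.$$
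Squaring and using (2.3) and $\kappa<1$ yields (2.2). $\square$

**Lemma 2.2.** *Let $W:C\to C$ be nonexpansive with $F(W)\neq\emptyset$, and let $u\in C$. For $s>0$, let $v_s\in C$ be the fixed point of the contraction $x\mapsto(u+sWx)/(1+s)$. Then*
$$\langle u-v_s,x-v_s\rangle\le s\langle x-Wx,x-v_s\rangle\qquad(x\in C).\tag{2.4}$$
*As $s\to\infty$, $v_s$ converges strongly to a point $Pu$, which is the only $q\in F(W)$ satisfying*
$$\langle u-q,p-q\rangle\le0\qquad(p\in F(W)).\tag{2.5}$$
*The mapping $P:C\to F(W)$ is nonexpansive.*

*Proof.* We have $u-v_s=s(v_s-Wv_s)$, and $I-W$ is monotone by the Cauchy–Schwarz inequality. This gives (2.4).

We claim that $\langle u-v_s,x-v_s\rangle\le0$, or equivalently
$$\|u-v_s\|^2+\|v_s-x\|^2\le\|u-x\|^2,\tag{2.6}$$
whenever $x\in F(W)$ or $x=v_\sigma$ with $\sigma>s$. The first case is immediate from (2.4). The second follows because (2.4) gives
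$$\langle u-v_s,v_\sigma-v_s\rangle\le\frac s\sigma\langle u-v_\sigma,v_\sigma-v_s\rangle\le\frac s\sigma\langle u-v_s,v_\sigma-v_s\rangle .$$

By (2.6), $\|u-v_s\|^2$ is bounded and nondecreasing in $s$, and $\|v_s-v_\sigma\|^2\le\|u-v_\sigma\|^2-\|u-v_s\|^2$ for $\sigma>s$. So $(v_s)$ is Cauchy as $s\to\infty$. Its limit is fixed by $W$, since $v_s-Wv_s=(u-v_s)/s\to0$. The limit satisfies (2.5) by the first case of the claim.

If $q,q'\in F(W)$ satisfy (2.5) for $u,u'$ respectively, adding the two inequalities gives $\|q-q'\|^2\le\langle u-u',q-q'\rangle$. This proves uniqueness and nonexpansiveness. $\square$

## 3 Iterative schemes

The following assumptions hold in this section.

- $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $B$ is maximal monotone with $\operatorname{dom}B\subset C$.
- $T:C\to C$ is $k$-strictly pseudocontractive, and $S=\nu I+(1-\nu)T$ with $\nu\in[k,1)$.
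- $f:C\to C$ is an $l$-contraction.
- $\Omega=F(T)\cap(A+B)^{-1}0\ne\emptyset$, and $0<a\le b<2\alpha$.

With $W_\lambda$ and $\kappa$ as in Lemma 2.1, Jung's schemes are
$$x_t=tf(x_t)+(1-t)W_{\lambda_t}x_t\qquad(0<t<1),\tag{3.1}$$
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_{\lambda_n}x_n,\qquad\gamma_n=1-\alpha_n-\beta_n\qquad(n\ge0).\tag{3.2}$$
Their intended limit is a solution of the variational inequality
$$\tilde x\in\Omega,\qquad\langle\tilde x-f(\tilde x),p-\tilde x\rangle\ge0\quad(p\in\Omega).\tag{3.3}$$

Apply Lemma 2.2 to $W=W_a$, whose fixed point set is $\Omega$. By (2.5), problem (3.3) is equivalent to $\tilde x=Pf(\tilde x)$. Since $Pf$ is a contraction of $C$, there is exactly one solution $\tilde x$.

For $\rho\ge\|f(\tilde x)-\tilde x\|/(1-l)$, consider the closed convex set
$$E_\rho=\{x\in C:\|x-\tilde x\|\le\rho\}.$$
It is invariant under each $W_\lambda$ with $\lambda\in[a,b]$. It is also invariant under $f$, since $\|f(x)-\tilde x\|\le l\rho+(1-l)\rho$ on $E_\rho$.

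**Proposition 3.1.** *For each such $\rho$ there is a function $\omega$ on $(0,\infty)$, with $\omega(K)\to0$ as $K\to\infty$, such that*
$$(1-l)\|x-\tilde x\|^2\le\langle x-f(x)+K(x-W_\lambda x),\,x-\tilde x\rangle+\omega(K)\tag{3.4}$$
*for all $x\in E_\rho$, $\lambda\in[a,b]$ and $K>0$.*

*Proof.* Let $(v_s)$ be the curve of Lemma 2.2 for $W=W_a$ and $u=f(\tilde x)$, so that $v_s\to\tilde x$. By (2.6) at the point $\tilde x$, both $\|u-v_s\|$ and $\|v_s-\tilde x\|$ are at most $\rho$. In particular, $\|x-v_s\|\le2\rho$. Using (2.4), and then Young's inequality together with (2.2), we get
$$
\begin{aligned}
\langle u-\tilde x,x-\tilde x\rangle
&=\langle u-v_s,x-v_s\rangle+\langle v_s-\tilde x,(u-v_s)+(x-\tilde x)\rangle\\
&\le2\rho s\|x-W_ax\|+2\rho\|v_s-\tilde x\|\\
&\le K\langle x-W_\lambda x,x-\tilde x\rangle+\frac{4\rho^2s^2}{\kappa K}+2\rho\|v_s-\tilde x\|.
\end{aligned}
$$
Choose $s=K^{1/4}$, and let $\omega(K)$ be the sum of the last two terms. Then $\omega(K)\to0$. Since $f$ is an $l$-contraction,
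$$(1-l)\|x-\tilde x\|^2\le\langle x-f(x),x-\tilde x\rangle+\langle u-\tilde x,x-\tilde x\rangle ,$$
and (3.4) follows. $\square$

### 3.1 Strong convergence of the implicit algorithm

**Theorem 3.1.** *Under the assumptions of this section, let $\lambda_t\in[a,b]$ for $0<t<1$. Then (3.1) has a unique solution $x_t\in C$, and $x_t$ converges strongly, as $t\to0$, to the unique solution $\tilde x$ of (3.3).*

*Proof.* Fix $\rho$ as above. The mapping $tf+(1-t)W_{\lambda_t}$ is a contraction of $C$ that leaves $E_\rho$ invariant, so its unique fixed point $x_t$ lies in $E_\rho$. For $x=x_t$, $\lambda=\lambda_t$ and $K=(1-t)/t$, the inner product in (3.4) is zero by (3.1). Hence
$$(1-l)\|x_t-\tilde x\|^2\le\omega\big((1-t)/t\big)\to0.\qquad\square$$

### 3.2 Strong convergence of the explicit algorithm

**Theorem 3.2.** *Under the assumptions of this section, let $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n$ satisfy*

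- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $0<c\le\beta_n\le d<1$ *for some constants* $c,d$;
- (C4) $a\le\lambda_n\le b$.

*Then every sequence $(x_n)$ in $C$ satisfying (3.2) converges strongly to the unique solution $\tilde x$ of (3.3).*

If $\alpha_n+\beta_n\le1$ for all $n$, every $x_0\in C$ generates such a sequence. In general, the iterates must stay in $C$ for (3.2) to be defined, as is implicit in [1].

*Proof.* Discarding finitely many terms, we may assume that $\alpha_n\le(1-d)/2\le\gamma_n$ for all $n$. Take $\rho$ so large that $x_0\in E_\rho$. Then every $x_n$ lies in $E_\rho$, by invariance and convexity.

Put $g_n=x_n-f(x_n)$ and $r_n=x_n-W_{\lambda_n}x_n$. Then $\|g_n\|\le2\rho$ and
$$x_{n+1}=x_n-(\alpha_ng_n+\gamma_nr_n).$$
By the Cauchy–Schwarz inequality, the bound $\beta_n/2+\gamma_n\le1-\beta_n/2$, and (2.1),
$$
\begin{aligned}
\|\alpha_ng_n+\gamma_nr_n\|^2
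&\le\Big(\frac{\beta_n}2+\gamma_n\Big)\Big(\frac{2\alpha_n^2}{\beta_n}\|g_n\|^2+\gamma_n\|r_n\|^2\Big)\\
&\le\frac{8\rho^2\alpha_n^2}{\beta_n}+(2-\beta_n)\gamma_n\langle r_n,x_n-\tilde x\rangle .
\end{aligned}
$$
Set $K_n=\beta_n\gamma_n/(2\alpha_n)$, which tends to $\infty$. Expanding the square and then applying (3.4), we obtain
$$
\begin{aligned}
\|x_{n+1}-\tilde x\|^2
&\le\|x_n-\tilde x\|^2-2\alpha_n\langle g_n+K_nr_n,x_n-\tilde x\rangle+\frac{8\rho^2\alpha_n^2}{\beta_n}\\
&\le(1-\theta_n)\|x_n-\tilde x\|^2+\theta_n\delta_n,
\end{aligned}
$$
where
$$\theta_n=2(1-l)\alpha_n\in(0,1),\qquad\delta_n=\frac{\omega(K_n)+4\rho^2\alpha_n/\beta_n}{1-l}\to0 .$$

Given $\varepsilon>0$, choose $N$ with $\delta_n\le\varepsilon$ for $n\ge N$. Induction gives
$$\|x_n-\tilde x\|^2\le\varepsilon+\rho^2\prod_{j=N}^{n-1}(1-\theta_j)\qquad(n\ge N).$$
The product tends to $0$ by (C2). Since $\varepsilon$ is arbitrary, $x_n\to\tilde x$. $\square$

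**Corollary 3.1.** *If $0\in C$ and $f\equiv0$, the limit in Theorems 3.1 and 3.2 is the unique point of least norm in $\Omega$.*

*Proof.* In this case (3.3) gives $\|p\|^2\ge\|\tilde x\|^2+\|p-\tilde x\|^2$ for all $p\in\Omega$. $\square$

**Remark 3.1.**

1. The proof of Theorem 3.2 remains valid if (C1) and (C3) are replaced by $\gamma_n>0$ and $\alpha_n/(\beta_n\gamma_n)\to0$. One then begins by discarding terms until $\alpha_n<1/2$.
2. Corollary 3.2 of [1] omits the condition $\lambda_{n+1}-\lambda_n\to0$, although the theorem from which it is deduced assumes it. Corollary 3.1 above justifies the omission.
3. By (2.5), $P$ is the metric projection $P_\Omega$. So the fixed point form of (3.3) is $\tilde x=P_\Omega f(\tilde x)$. The form $\tilde x=P_\Omega(2I-f)\tilde x$ given in [1] has a sign error, which does not affect the statements of the two theorems.

## 4 Applications

The applications in [1] follow by specializing $B$. In this section $A$, $f$, $a$, $b$ are as in Section 3, and $S:C\to C$ is nonexpansive, which is the case $k=\nu=0$. We assume (C1)–(C4) and $\alpha_n+\beta_n\le1$, and we let $x_0\in C$.

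Write $\mathrm{VI}(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *If $\Omega=F(S)\cap\mathrm{VI}(C,A)\ne\emptyset$, then the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_C(x_n-\lambda_nAx_n)$$
*converges strongly to the solution of (3.3).*

*Proof.* The normal cone operator $B$ of $C$ is maximal monotone, with $J_\lambda=P_C$ and $(A+B)^{-1}0=\mathrm{VI}(C,A)$. Apply Theorem 3.2. $\square$

Next, let $\Theta:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

- $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$;
- $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Define
$$A_\Theta x=\{w\in H:\Theta(x,y)\ge\langle y-x,w\rangle\text{ for all }y\in C\}\qquad(x\in C),$$
and $A_\Theta x=\emptyset$ for $x\notin C$. Takahashi, Takahashi and Toyoda [18] proved that $A_\Theta$ is maximal monotone. Its zeros are the equilibria of $\Theta$, that is, the points $x\in C$ with $\Theta(x,\cdot)\ge0$ on $C$. Let $T_\lambda$ denote its resolvent.

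**Theorem 4.2.** *If $\Omega=F(S)\cap(A+A_\Theta)^{-1}0\ne\emptyset$, then the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nST_{\lambda_n}(x_n-\lambda_nAx_n)$$
*converges strongly to the solution of (3.3). When $A=0$, the limit is a fixed point of $S$ and an equilibrium of $\Theta$.*

*Proof.* Apply Theorem 3.2 with $B=A_\Theta$. $\square$
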